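# The memory needed to cross-validate recursive ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear ridge estimate with $p$ predictors can be updated from about $p^2$ stored numbers. We study the memory needed to also choose its penalty by leave-one-out cross-validation, in one pass and with relative accuracy $\varepsilon$. Our results hold in the worst case over streams of polynomial length with polynomially bounded integer entries, for $\varepsilon$ at least inverse polynomial in $p$. Computing time and random bits are not charged. For budgets of at least $p^2$ bits, we determine the optimal memory up to logarithmic factors, for both deterministic and randomized algorithms. With nearly quadratic memory, the best deterministic accuracy is inverse polylogarithmic, while the best randomized accuracy is $p^{-1/2}$ up to logarithms. As $\varepsilon$ decreases, the optimal memory climbs a staircase with plateaus at $p^4,p^6,\dots$

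*Keywords:* Ridge regression; recursive estimation; cross-validation; streaming algorithms; memory lower bounds

## 1. Introduction

Ridge regression [11] stabilizes least squares with a quadratic penalty. Its weight is commonly chosen by minimizing the leave-one-out score [1] or the generalized cross-validation score [10]. For data that arrive sequentially, Godichon-Baggioni, Portier and Lu [9] gave second-order recursive ridge estimators that store one square matrix and a few vectors. Their penalty is fixed in advance. They regard cross-validation as unavailable in this setting and leave the choice of the penalty aside.

Some substitutes are compatible with a single pass. Generalized cross-validation needs only the Gram matrix, and has a recursive version for state space models [5]. Rolling validation [17] scores each observation when it arrives. Fast leave-one-out formulas such as those of [14], however, keep the whole sample.

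The memory needed to approximate a regression fit has been studied in [6, 15]. The work closest to ours is that of Li, Wang and Woodruff [13] on summaries of the map $x\mapsto\|Ax\|_q$. They show that moments give an exact summary when $q$ is even, whereas the memory must grow with the accuracy otherwise. For quadratic forms, Andoni et al. [3] separate summaries that answer one query from summaries that answer all queries. To our knowledge, no trade-off between memory, dimension and accuracy was known for leave-one-out cross-validation.

In this work, we determine how far recursive ridge regression can be extended in this direction. More precisely, we consider linear regression without intercept and the score

$$V(\mu)=\sum_{i=1}^n\big(Y_i-X_i^T\beta^{(-i)}(\mu)\big)^2 ,$$

where $\beta^{(-i)}(\mu)$ is the ridge estimate with penalty $\mu$ computed without observation $i$. For the worst-case streams described in Section 2.1, and above $p^2$ bits, we prove lower bounds for selecting a nearly optimal $\mu$. We match them, up to logarithms, with algorithms that approximate the whole curve $V$.

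The difficulty is that the weight of an observation in $V$ depends on the observations that follow it. We show that a short continuation of the stream can probe moments of any fixed even order of the past data, and that the selected penalty reveals the answer.

Section 2 treats deterministic algorithms and Section 3 randomized ones. Section 4 compares the two bounds, and Section 5 contains the proofs.

## 2. Deterministic algorithms

### 2.1. Framework

A *stream* is a sequence $(X_i,Y_i)_{i\le n}$ in $\mathbb Z^p\times\mathbb Z$ whose length and entries are at most $K$ in absolute value. Integer entries represent data recorded with finite precision. For $\mu\ge1$, set

$$S_n=\sum_{i=1}^nX_iX_i^T,\qquad \beta(\mu)=(S_n+\mu I)^{-1}\sum_{i=1}^nX_iY_i .$$

With $\mu=n\lambda$, this is the estimator (7) of [9] when $\alpha=0$ and $p$ divides $n$. The Sherman–Morrison formula gives the classical identity

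$$V(\mu)=\sum_{i=1}^n\frac{r_i^2}{(1-h_i)^2},\qquad r_i=Y_i-X_i^T\beta(\mu),\qquad h_i=X_i^T(S_n+\mu I)^{-1}X_i. \tag{1}$$

A *recursive algorithm with $M$ bits* has a state in $\{0,1\}^M$. Each new state is an arbitrary function of the time, the previous state and the new observation. The output is an arbitrary function of the time and the state. We consider two tasks.

- **Selection.** Return $\hat\mu\ge1$ such that $V(\hat\mu)\le(1+\varepsilon)\inf_{\mu\ge1}V(\mu)$.
- **Evaluation.** Return a function $\hat V$ such that $|\hat V(\mu)-V(\mu)|\le\varepsilon V(\mu)$ for all $\mu\ge1$.

A deterministic algorithm must succeed on every stream. Evaluation with accuracy $\varepsilon/4$ gives selection with accuracy $\varepsilon$, by nearly minimizing $\hat V$. We work under the following assumption, where $\kappa_0(t)$ is a constant provided by the proof.

**(A)** A real $t\ge1$ and an integer $\kappa\ge\kappa_0(t)$ are fixed. We have $K=p^\kappa$ and $p^{-t}\le\varepsilon\le1/2$, and $p$ is large enough in terms of $t$ and $\kappa$.

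### 2.2. Memory bounds

Define

$$M_{\rm det}=\min\Big\{\frac{p^2}{\varepsilon},\ \min_{k\ge1}\Big(p^{2k}+p^{5/2}\varepsilon^{-1/(k+1)}\Big)\Big\}.$$

**Theorem 1.** *Assume (A).*

*(i) Every deterministic selection algorithm with $M$ bits satisfies $\max\{M,p^2\}\ge M_{\rm det}/(\ln p)^4$.*

*(ii) There is a deterministic evaluation algorithm with $M_{\rm det}(\ln p)^C$ bits, where $C=C(t,\kappa)$.*

The proof is given in Section 5. When all leverages $h_i$ are of order $p/n$, the score exceeds the training error by a relative amount of order $p/n$. The next result shows that working at this accuracy can cost nearly as much as storing the sample.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $K=p^\kappa$ with $\kappa\ge\kappa_0(2)$, let $p$ be large, and let $p(\ln p)^4\le n\le p^2$. A deterministic algorithm that performs selection with $\varepsilon=cp/n$ on all streams of length $n$ uses at least $cnp/\ln p$ bits.*

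The proof is given in Section 5.

**Remark 2.1.** *The bound $p^2/\varepsilon$ is attained by keeping the Gram matrix and the observations of large leverage. The other bounds in Theorem 1(ii) use exhaustive search, and we do not claim that they can be attained in polynomial time.*

## 3. Randomized algorithms

A randomized algorithm is a recursive algorithm drawn at random, independently of the data. It must succeed with probability at least $2/3$ on each stream. Define

$$M_{\rm ran}=\min\Big\{p^2+p^{5/3}\varepsilon^{-2/3},\ \min_{k\ge1}\Big(p^{2k}+p^{5/2}(p\varepsilon)^{-1/(k+1)}\Big)\Big\}.$$

**Theorem 3.** *Assume (A).*

*(i) Every randomized selection algorithm with $M$ bits satisfies $\max\{M,p^2\}\ge M_{\rm ran}/(\ln p)^4$.*

*(ii) There is a randomized evaluation algorithm with $M_{\rm ran}(\ln p)^C$ bits, where $C=C(t,\kappa)$.*

The proof is given in Section 5.

**Remark 3.1.** *The streams used for the lower bounds are ill-conditioned, and their last observations depend on the earlier ones. Smaller memory may suffice for independent and identically distributed data, or for other validation criteria.*

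## 4. Comparison of the bounds

Table 1 lists some values of the two bounds. For $\varepsilon\le p^{-2}$, randomization is worth a factor $p$ in accuracy. On the plateau at $p^{2k}$, the memory is that of the moments of order $2k$, and better accuracy costs at most logarithmic factors over a polynomial range of $\varepsilon$.

| $\varepsilon$ | $p^{-1/2}$ | $p^{-1}$ | $p^{-2}$ | $p^{-3}$ | $p^{-4}$ | $p^{-9/2}$ | $p^{-6}$ |
|---|---|---|---|---|---|---|---|
| Deterministic | $p^{5/2}$ | $p^3$ | $p^{7/2}$ | $p^4$ | $p^4$ | $p^4$ | $p^{9/2}$ |
| Randomized | $p^2$ | $p^{7/3}$ | $p^3$ | $p^{7/2}$ | $p^4$ | $p^4$ | $p^{25/6}$ |

Table 1: Optimal memory for selection and for evaluation among budgets of at least $p^2$ bits, up to logarithmic factors.

## Conclusion

On worst-case streams, a deterministic recursion with the nearly quadratic memory of [9] cannot tune the penalty by leave-one-out cross-validation to any accuracy $p^{-a}$ with $a>0$. A randomized recursion with that memory reaches the exponent $a=1/2$ and no larger one. Theorems 1 and 3 give the memory required for every further polynomial gain. We have not treated the logistic model.

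## 5. Proof

The constants $c,C>0$ depend only on $t$ in Sections 5.1 and 5.2, and on $(t,\kappa)$ afterwards. Tensors carry the Euclidean norm. For a matrix, $\|\cdot\|_{op}$ is the operator norm and $\|\cdot\|_{S_q}$ the Schatten norm.

Let $k_0=\lceil t\rceil+1$, and let $d$ be the largest power of two with $(2k_0+2)d<p$. Then $d\ge p/(4k_0+4)$.

### 5.1. The main lower bound

**Proposition 1.** *Assume (A). There are $c_0,C_0>0$, depending only on $t$, with the following property. Let $s\ge d(\ln p)^3$, and suppose that an algorithm with $M$ bits performs selection on streams of length $s+2p$, where $C_0(M+p^2)\ln p\le sd$.*

*(a) If $s\le d^2$, then $\varepsilon\ge c_0d/s$ in the deterministic case and $\varepsilon\ge c_0d/s^{3/2}$ in the randomized case.*

*(b) If $d^{k+1}\le s\le d^{2k+1}$ with $1\le k\le k_0$, then $\varepsilon\ge c_0(d^{3/2}/s)^{k+1}$ in the deterministic case and $\varepsilon\ge c_0(d^{3/2}/s)^{k+1}/d$ in the randomized case.*

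In case (a), put $k=m=1$. In case (b), let $m$ be the smallest power of two, possibly $1$, with $s\le d^{k+1}m^k$. Then $m\le d$ and $m^k\le2^ks/d^{k+1}$. In both cases,

$$s\le d^{k+1}m^k. \tag{2}$$

We use $D=(2k+2)d$ coordinates and one extra coordinate. Unused coordinates and unused observations are set to zero, which does not affect $V$.

**The beginning of the stream.** Split $\{1,\dots,d\}$ into consecutive groups of size $m$. A *pair of width $m$* is obtained by choosing a group uniformly, then two independent vectors $u,v\in\mathbb R^d$ with uniform entries $\pm m^{-1/2}$ on this group and zeros elsewhere.

Let $x_1,\dots,x_s$ be independent, with

$$x_i=(u_{i0},v_{i0},\dots,u_{ik},v_{ik})\in\mathbb R^D$$

made of $k+1$ independent pairs. Pair number $j_*$ has width $d$ and the others have width $m$. We take $j_*=1$ in the deterministic case and $j_*=0$ in the randomized case. The responses of these observations are zero.

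Let $\Gamma=\sum_ix_ix_i^T$. It takes at most $\exp(Cp^2\ln p)$ values. We have $\mathbb E[x_ix_i^T]=I/d$ and $\|x_i\|^2=2k+2$. The matrix Chernoff inequality [16, Theorem 1.1] states that a sum of independent positive semidefinite $D\times D$ matrices of norm at most $L$, with mean $\nu I$, has norm at least $2\nu$ with probability at most $D(e/4)^{\nu/L}$. Hence the event

$$\mathcal E=\{\Gamma\preceq(2s/d)I\}$$

has probability at least $1-s^{-2}$.

**The continuation.** A *query* is a tuple $q=(b,b',B_1,\dots,B_k)$, where $b,b'\in\mathbb R^d$ have squared norm $d$ and the $B_j$ are orthogonal $d\times d$ matrices. Set $\gamma=6s/d$, $\beta=(b,b',0,\dots,0)$ and

$$\Sigma=\gamma\,\mathrm{diag}(I_{2d},H_1^{-1},\dots,H_k^{-1}),\qquad H_j=\begin{pmatrix}I&B_j/2\\B_j^T/2&I\end{pmatrix}.$$

Then $\frac23\gamma I\preceq\Sigma\preceq2\gamma I$. On $\mathcal E$, the matrix $Z=((\Sigma-\Gamma)/2)^{1/2}$ satisfies $Z^2\succeq\gamma I/6$. Append the rows of $Z$, with response vector $\frac\gamma2Z^{-1}\beta$, each observation being included twice.

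The resulting sample $(\mathbf X,\mathbf Y)$ satisfies

$$\mathbf X^T\mathbf X=\Sigma,\qquad \mathbf X^T\mathbf Y=\gamma\beta=\Sigma\beta,\qquad\|\mathbf Y\|^2\le36s .$$

With $g_{ij}=u_{ij}^TB_jv_{ij}\in[-1,1]$, the first $s$ observations contribute to the unpenalized score the amount

$$\Phi(q)=\sum_{i=1}^s(u_{i0}^Tb+v_{i0}^Tb')^2\Big(1-\frac{2k+2+\sum_{j=1}^kg_{ij}}{\gamma}\Big)^{-2}.$$

**Lemma 1.** *There is a message $\mathcal M$, computed from $x_1,\dots,x_s$, that contains $\Gamma$, takes at most $\exp(sd/16)$ values, and determines an estimate $\hat\Phi$ with the following property.*

*In the deterministic case, $|\hat\Phi(q)-\Phi(q)|\le C\varepsilon s$ on $\mathcal E$ for all $q$. In the randomized case, for any given law of a query $q$ independent of the $x_i$, the message can be chosen so that $\mathbb E[|\hat\Phi(q)-\Phi(q)|\mathbf 1_{\mathcal E}]\le C\varepsilon s$.*

*Proof.* Work on $\mathcal E$. Let $U(\alpha,\alpha')$ be the score of $(\mathbf X,\mathbf Y)$ with penalty $\alpha\ge0$ on the first $2d$ coefficients and penalty $\alpha'\in[0,\infty]$ on the others.

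The fitted coefficient is $\gamma\beta/(\gamma+\alpha)$, so the residuals do not depend on $\alpha'$. Their sum of squares is at most $\|\mathbf Y\|^2$. All leverages are at most $1/2$: this holds by duplication for the appended rows, and because $\gamma$ is large for the others. Thus $U\le144s$, and $U$ is nonincreasing in $\alpha'$.

Every row has squared norm at most $2\gamma$. By (1), it follows that $U$ is $Cs$-Lipschitz in each finite argument, and that

$$|U(\alpha,\alpha')-U(\alpha,\infty)|\le Cs\gamma/\alpha' .$$

When $\alpha'=\infty$, the first $s$ rows all have leverage $2/(\gamma+\alpha)$. Therefore $U_*=\inf_\alpha U(\alpha,\infty)$ depends only on $(\Gamma,q)$. So does $U(0,0)-\Phi(q)$. It suffices to estimate

$$\Delta=U(0,0)-U_*\in[0,144s].$$

For $z\in[0,144s]$, append two identical observations with predictor $e_{D+1}$ and response $\sqrt{z/2}$. Let $\Lambda$ be an integer. Multiply the first $2d$ columns by $\Lambda^3$, the next $2kd$ columns by $\Lambda^2$, the extra column by $\Lambda$ and the responses by $\Lambda^2$. The score of the scaled sample satisfies

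$$\Lambda^{-4}V(\mu)=U(\mu\Lambda^{-6},\mu\Lambda^{-4})+z\Big(\frac{\mu}{\mu+\Lambda^2}\Big)^2. \tag{3}$$

Now round all entries to integers. In the unscaled coordinates, this moves each entry by at most $\Lambda^{-2}$. In these coordinates every leave-one-out Gram matrix is at least $I$, and the entries and the sample size are at most $p^C$. Rounding therefore changes (3) by at most $p^C\Lambda^{-2}$, uniformly in $\mu$.

Take for $\Lambda$ a power of $p$, with exponent depending only on $t$, so large that this error and $s\gamma/\Lambda$ are at most $\varepsilon s$. Choose $\kappa_0(t)$ so that $K\ge\Lambda^4$. The rounded sample is then a stream, and its first $s$ observations do not depend on $(q,z)$.

Up to errors of at most $C\varepsilon s$, we have

$$\inf_{1\le\mu\le\Lambda^3}\Lambda^{-4}V(\mu)=U(0,0),\qquad\inf_{\mu>\Lambda^3}\Lambda^{-4}V(\mu)=U_*+z .$$

Indeed, in the first range both arguments of $U$ are at most $1/\Lambda$, and the last term of (3) is negligible at $\mu=1$. In the second range that term lies between $z(1-2/\Lambda)$ and $z$, and $U\ge U_*$. The value $U_*$ is approached at $\mu=\Lambda^6\max\{\alpha,1/\Lambda\}$, where $\alpha$ nearly minimizes $U(\cdot,\infty)$.

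Consequently, a correct selection satisfies $\hat\mu>\Lambda^3$ if $z<\Delta-C\varepsilon s$, and $\hat\mu\le\Lambda^3$ if $z>\Delta+C\varepsilon s$.

In the deterministic case, let $\mathcal M$ consist of $\Gamma$ and the state after $s$ observations. From it we can simulate the continuation for every $z$ in a grid of mesh $\varepsilon s$. The largest $z$ for which $\hat\mu>\Lambda^3$, or $0$ if there is none, estimates $\Delta$ within $C\varepsilon s$.

In the randomized case, include the states of $C\ln p$ independent copies and use a majority vote for each $z$. The estimate is within $C\varepsilon s$ except with probability $\varepsilon$, so its expected error is at most $C\varepsilon s$. By averaging, we can fix the randomness of the copies.

In both cases $\mathcal M$ takes at most $\exp(C(M+p^2)\ln p)$ values. This proves the lemma when $C_0$ is large. ∎

**What the message leaves undetermined.** Define

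$$\phi_i=\bigotimes_{j=0}^ku_{ij}v_{ij}^T,\qquad T=\sum_{i=1}^s\phi_i .$$

Draw a second sample $(x_i')$ from the conditional law of $(x_i)$ given $\mathcal M$, conditionally independently of the first. Write $T'$ and $\Phi'$ for the corresponding objects. The two samples have the same law and share $\mathcal M$, $\Gamma$, $\mathcal E$ and $\hat\Phi$.

**Lemma 2.** *We have $\mathbb E[\|T-T'\|^2\mathbf 1_{\mathcal E}]\ge s/2$.*

*Proof.* Write $u_{ij_*}=\sigma_i/\sqrt d$. Let $\mathcal F$ be generated by all the other vectors, so that $\sigma=(\sigma_i)$ is uniform on $\{\pm1\}^{sd}$ given $\mathcal F$. After permuting factors, $T=d^{-1/2}\sum_i\xi_i\otimes\sigma_i$, where the $\xi_i$ are $\mathcal F$-measurable unit tensors.

For $i\ne l$, (2) gives $\mathbb E\langle\xi_i,\xi_l\rangle^2=d^{-1}(dm)^{-k}\le1/s$. The Gram matrix $\mathcal G$ of the $\xi_i$ thus satisfies $\mathbb E\|\mathcal G\|_{S_2}^2\le2s$.

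Let $\bar\sigma=\mathbb E[\sigma\mid\mathcal M,\mathcal F]$ and $\Omega=\mathbb E[\bar\sigma\bar\sigma^T\mid\mathcal F]\preceq I$. We use the entropy argument of [12]. A sign with mean $a$ has entropy at most $\ln2-a^2/2$, so subadditivity of entropy gives $\operatorname{tr}\Omega\le2(sd/16)$. Hence $\|\Omega\|_{S_2}^2\le sd/8$, and

$$\mathbb E\big\|\mathbb E[T\mid\mathcal M]\big\|^2\le\frac1d\,\mathbb E\operatorname{tr}\big((\mathcal G\otimes I_d)\Omega\big)\le\frac1d\sqrt{2sd}\sqrt{sd/8}=\frac s2 .$$

Since $\mathbb E\|T\|^2=s$, we obtain $\mathbb E\|T-T'\|^2\ge s$. The complement of $\mathcal E$ contributes at most $(2s)^2s^{-2}=4$. ∎

**Polarization.** Put $\theta=1/(\gamma-2k-2)$, which is of order $d/s$ and tends to zero. For $\varsigma\in\{\pm1\}^{k+1}$, let $q^\varsigma=(\varsigma_0b,b',\varsigma_1B_1,\dots,\varsigma_kB_k)$. Define

$$\Phi^{\rm odd}(q)=2^{-k-1}\sum_\varsigma\varsigma_0\cdots\varsigma_k\,\Phi(q^\varsigma),\qquad\Theta_q=bb'^T\otimes B_1\otimes\dots\otimes B_k .$$

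The weight of row $i$ in $\Phi$ is $(\gamma\theta)^2f(\theta\sum_jg_{ij})$, where $f(x)=(1-x)^{-2}$. The signed average of $f(\theta\sum_j\varsigma_jg_{ij})$ over $\varsigma_1,\dots,\varsigma_k$ equals

$$\theta^k\prod_{j=1}^kg_{ij}\cdot\mathbb E f^{(k)}\Big(\theta\sum_jW_jg_{ij}\Big),$$

where the $W_j$ are independent and uniform on $[-1,1]$. They are centered and $f^{(k)}(0)=(k+1)!$. Therefore

$$\Phi^{\rm odd}(q)=2(k+1)!\,(\gamma\theta)^2\theta^k\sum_{i=1}^s\langle\phi_i,\Theta_q\rangle(1+\rho_i),\qquad|\rho_i|\le C\theta^2, \tag{4}$$

where $\rho_i$ depends only on $g_{i1},\dots,g_{ik}$. Also $\gamma\theta\ge1$.

We shall use Littlewood's fourth moment argument. For a random matrix or scalar $A$, Hölder's inequality gives

$$\mathbb E\|A\|_{S_1}\ge\frac{(\mathbb E\|A\|_{S_2}^2)^{3/2}}{(\mathbb E\|A\|_{S_4}^4)^{1/2}}. \tag{5}$$

Call $B_j$ *block Haar* if it is block diagonal along the groups, with independent Haar orthogonal blocks. The entries in these blocks are then uncorrelated with variance $1/m$. For a pair of width $m$, we have $\mathbb E g_{ij}^4\le3/m^2$.

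**The deterministic case.** On $\mathcal E$, we have $\sum_i|u_{i0}^Tb|\,|v_{i0}^Tb'|\le d\|\Gamma\|_{op}\le2s$. Lemma 1 and (4) thus give, for every query,

$$|\langle T-T',\Theta_q\rangle|\le Cs(\varepsilon\theta^{-k}+\theta^2). \tag{6}$$

Independently of both samples, take for $(b,b')$ a pair of width $m$ multiplied by $\sqrt d$, and take independent block Haar matrices $B_2,\dots,B_k$. Set

$$\omega_i=(u_{i0}^Tb)(v_{i0}^Tb')\prod_{j=2}^kg_{ij},\qquad N=\sum_i\omega_iu_{i1}v_{i1}^T .$$

Define $N'$ in the same way from the second sample, and let $A=(N-N')\mathbf 1_{\mathcal E}$. On $\mathcal E$, the maximum of the left side of (6) over $B_1$ is $\|A\|_{S_1}$.

The entries of $bb'^T\otimes B_2\otimes\dots\otimes B_k$ in the diagonal blocks are uncorrelated, with variance $\chi=d/m^k$. Lemma 2 therefore gives

$$\mathbb E\|A\|_{S_2}^2\ge\chi s/2 .$$

The weight $\omega_i$ vanishes unless pair $0$ of row $i$ has the same group as $(b,b')$, which has probability $m/d$. Given the groups, and when they agree, $\omega_i$ has fourth moment at most $C(d/m)^2\chi^2$. Using the Cauchy–Schwarz inequality for the second bound, we get

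$$\mathbb E\omega_i^4\le C\chi^2d/m,\qquad\mathbb E\omega_i^2\omega_l^2\le C\chi^2\quad(i\ne l).$$

Expand $\operatorname{tr}(NN^TNN^T)$ and average over the pairs number $1$, which are independent of the weights. Only terms whose indices match in pairs survive. Four equal indices have coefficient $1$, and the three other matchings have coefficients $1/d$, $1/d$ and $1/d^2$. Thus

$$\mathbb E\|A\|_{S_4}^4\le16\,\mathbb E\|N\|_{S_4}^4\le C\chi^2(sd/m+s^2/d).$$

By (5) and (6),

$$\delta:=\min\Big\{m^{(1-k)/2},\frac d{\sqrt{sm^k}}\Big\}\le C(\varepsilon\theta^{-k}+\theta^2).$$

In case (a), $\delta=1$. In case (b), $s\ge d^2$, so $\delta=d/\sqrt{sm^k}\ge cd^{(k+3)/2}/s$. In both cases $\theta^2/\delta\to0$, whence $\varepsilon\ge c\theta^k\delta$. These are the stated bounds.

**The randomized case.** Take independent uniform sign vectors $b,b'$ and independent block Haar matrices $B_1,\dots,B_k$. The law of $q$ is invariant under $q\mapsto q^\varsigma$, so Lemma 1 gives

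$$\mathbb E\big[|\Phi^{\rm odd}(q)-\Phi'^{\,\rm odd}(q)|\mathbf 1_{\mathcal E}\big]\le C\varepsilon s .$$

Now let $\omega_i=\langle\phi_i,\Theta_q\rangle$. We have $\mathbb E\omega_i^2=m^{-k}$ and $\mathbb E\omega_i^4\le Cm^{-2k}$. Given $q$, the $\omega_i$ are independent and symmetric, and so are the $\omega_i\rho_i$. Hence

$$\mathbb E\Big(\sum_i\omega_i\Big)^4\le Cs^2m^{-2k},\qquad\mathbb E\Big|\sum_i\omega_i\rho_i\Big|\le C\theta^2\sqrt{s/m^k}.$$

For $A=\langle T-T',\Theta_q\rangle\mathbf 1_{\mathcal E}$, Lemma 2 gives $\mathbb EA^2\ge s/(2m^k)$. Then (5) gives $\mathbb E|A|\ge c\sqrt{s/m^k}$. By (4), we conclude that

$$\varepsilon\ge c\,\theta^k(sm^k)^{-1/2}.$$

Substituting the value of $m$ completes the proof of Proposition 1. ∎

### 5.2. Proof of Theorems 1(i), 2 and 3(i)

Let $\mathcal B$ be $M_{\rm det}$ or $M_{\rm ran}$, according to the case. There is nothing to prove if $\mathcal B\le p^2(\ln p)^4$. Otherwise, put $s=\lfloor c_1\mathcal B/p\rfloor$ for a small constant $c_1$. Since $\mathcal B\le2p^{2+t}$, we have $d(\ln p)^3\le s\le d^{2k_0+1}$.

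Suppose first that $s\le d^2$. The first term in the definition of $\mathcal B$ gives $\varepsilon\le c_1p/s$ in the deterministic case, and $\varepsilon\le(2c_1)^{3/2}p/s^{3/2}$ in the randomized case.

Suppose next that $s>d^2$, and let $k$ be the smallest integer with $s\le d^{2k+1}$. Then $s\ge d^{k+1}$ and $s>d^{2k-1}$. For small $c_1$, this implies $\mathcal B\ge ps/c_1\ge2p^{2k}$. The term of index $k$ in the definition of $\mathcal B$ then gives $\varepsilon\le(2c_1p^{3/2}/s)^{k+1}$ in the deterministic case, and the same bound for $p\varepsilon$ in the randomized case.

For small $c_1$, each of these inequalities contradicts the corresponding conclusion of Proposition 1. Therefore $C_0(M+p^2)\ln p>sd\ge c\mathcal B$, which proves Theorems 1(i) and 3(i).

For Theorem 2, apply Proposition 1(a) with $t=2$ and $s=\lfloor n/(4k_0+4)^2\rfloor$, padding the streams with null observations. When the constant in $\varepsilon$ is small enough, we obtain $C_0(M+p^2)\ln p>sd\ge cnp$. The term $p^2$ is negligible because $n\ge p(\ln p)^4$. ∎

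### 5.3. Proof of Theorem 1(ii)

From now on, $\tilde O$ hides powers of $\ln p$. In the definitions of $M_{\rm det}$ and $M_{\rm ran}$, only the indices $k\le k_0$ matter.

**Preliminaries.** Write $a_i=(X_i,Y_i)\in\mathbb Z^{p+1}$. All our algorithms store $G_n=\sum_{i\le n}a_ia_i^T$ exactly. For each $\mu$, this matrix determines

$$w=(-\beta(\mu),1),\qquad Q=\mathrm{diag}\big((S_n+\mu I)^{-1},0\big),\qquad R=w^TG_nw=\sum_ir_i^2\le V(\mu).$$

We have $r_i=a_i^Tw$ and $h_i=a_i^TQa_i$.

If all responses vanish, then $V=0$, and $G_n$ reveals this. Otherwise, the identities $r=\mu(\mathbf X\mathbf X^T+\mu I)^{-1}\mathbf Y$ and $\beta(\mu)=\mathbf X^Tr/\mu$ give $R\ge K^{-10}$ and $\|w\|^2\le K^{11}R$. With $\eta=K^{-12}$, we thus have

$$n\eta\|w\|^2\le R,\qquad0\preceq Q\preceq(G_n+\eta I)^{-1}. \tag{7}$$

The second bound holds because the inverse of a principal submatrix, padded with zeros, is dominated by the inverse of the whole positive definite matrix.

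**The bound $p^2/\varepsilon$.** Keep the observations for which $X_i^T(S_n+I)^{-1}X_i\ge\varepsilon/4$. These quantities are nonincreasing in $n$, dominate $h_i$, and sum to at most $p$. Hence at most $4p/\varepsilon$ observations are kept. Return

$$R+\sum_{\rm kept}r_i^2\big((1-h_i)^{-2}-1\big).$$

The error is at most $((1-\varepsilon/4)^{-2}-1)R\le\varepsilon R$.

**The bound of index $k$.** For a stream $B$ with Gram matrix $G_B$, put $A_B=G_B+\eta I$ and

$$\Psi_B(w,Q)=\sum_{a\in B}(a^Tw)^2(1-a^TQa)^{-2}.$$

**Lemma 3.** *Let $0<\tau\le1/2$. Streams can be assigned codes of $\tilde O(p^{2k}+p^2/\tau)$ bits so that two streams $B,B'$ with the same code have the same length and the same Gram matrix, and satisfy*

$$|\Psi_B(w,Q)-\Psi_{B'}(w,Q)|\le C(\tau\sqrt p)^{k+1}\,w^TA_Bw$$

*for all $w$ and all $0\preceq Q\preceq A_B^{-1}$.*

*Proof.* Let $\tilde a=A_B^{-1/2}a$ and $\ell(a)=\|\tilde a\|^2$, so that $\sum_a\ell(a)\le p+1$. Put $\tilde w=A_B^{1/2}w$ and $\tilde Q=A_B^{1/2}QA_B^{1/2}\preceq I$. By homogeneity we may assume that $\|\tilde w\|=1$.

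The code contains the length, $G_B$ and the rows with $\ell(a)>\tau$. Call the other rows *light*. The code also contains the integer tensors $\sum_{\rm light}a^{\otimes2j}$ for $j\le k$.

Expand $(1-h)^{-2}=\sum_{j\ge0}(j+1)h^j$ on the light rows. The terms with $j<k$ are determined by the code. Those with $j>k$ contribute at most $C\tau^{k+1}$. The remaining term is

$$(k+1)\langle T,\tilde w^{\otimes2}\otimes\tilde Q^{\otimes k}\rangle,\qquad T=\sum_{\rm light}\tilde a^{\otimes(2k+2)} .$$

Sample each light row independently with probability $\ell(a)/\tau$, and let $T_0$ be the corresponding sum with weights $\tau/\ell(a)$. Then

$$\mathbb E\|T-T_0\|^2\le\tau\sum_{\rm light}\ell(a)^{2k+1}\le\tau^{2k+1}\sum_a\ell(a). \tag{8}$$

By Markov's inequality, some sample has at most $3(p+1)/\tau$ rows and satisfies $\|T-T_0\|^2\le3\tau^{2k+1}(p+1)$. Add it to the code.

We approximate $E=T-T_0$ by the greedy procedure of Frieze and Kannan [8]. Fix $1/2$-nets, of exponential size in the dimension, of the unit spheres of $\mathbb R^{p+1}$ and $\mathbb R^{(p+1)\times(p+1)}$. Let $\mathcal N$ be the set of tensor products of two vectors and $k$ matrices from these nets. Then $\ln|\mathcal N|\le Cp^2$.

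Put $\rho=\tau^{k+1}\sqrt p$. While some $\Theta\in\pm\mathcal N$ satisfies $\langle E,\Theta\rangle>\rho$, replace $E$ by $E-\rho\Theta$ and add $\Theta$ to the code. Each step lowers $\|E\|^2$ by at least $\rho^2$, so there are at most $6/\tau$ steps.

At the end, the code determines $T-E$. Applying the net argument to one factor at a time gives

$$|\langle E,\tilde w^{\otimes2}\otimes\tilde Q^{\otimes k}\rangle|\le2^{k+2}\rho\,(p+1)^{k/2}\le C(\tau\sqrt p)^{k+1}.\qquad∎$$

We now use the merge-and-reduce scheme [4]. Fix one representative stream for each code. Keep at most one code for a block of $2^j$ observations, for each $j$. When two blocks have equal length, concatenate their representatives and encode the result. Return the sum of $\Psi(w,Q)$ over the current representatives.

Every block ever formed has a Gram matrix $G_B\preceq G_n$, so Lemma 3 applies to it by (7). The blocks of a given length are disjoint, so their values of $w^TA_Bw$ sum to at most $2R$. The total error is therefore at most $C(\tau\sqrt p)^{k+1}R\ln K$. Choosing $\tau$ to make this at most $\varepsilon R$ gives memory $\tilde O(p^{2k}+p^{5/2}\varepsilon^{-1/(k+1)})$. ∎

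### 5.4. Proof of Theorem 3(ii)

It suffices to estimate $V(\mu)$ within $\varepsilon R/4$ with probability $3/4$, for each $\mu$, from a state that does not depend on $\mu$. Indeed, the leave-one-out residuals, and hence $V$, are $K^C$-Lipschitz functions of $1/\mu\in(0,1]$. Since $V\ge K^{-10}$, a grid of $K^C$ penalties is enough. The median of $C\ln K$ independent copies is then accurate on the whole grid with probability at least $2/3$.

**A growing dictionary.** A random projection of past data cannot be rescaled when the Gram matrix changes. We therefore express the observations in a list of vectors that only grows, in the spirit of online row sampling [7]. Let $A_i=G_i+\eta I$. We maintain a matrix $F_i$, by appending columns, such that

$$\tfrac14A_i\preceq P_i:=F_iF_i^T\preceq2A_i. \tag{9}$$

Start from $F_0=\sqrt\eta\,I$ and put $\zeta=\eta/K^2$. After $l$ columns have been appended, we keep the invariant $E:=A_i+l\zeta I-P\succeq0$, where $P$ is the current value of $FF^T$.

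If $z^TPz<\frac14z^TA_iz$ for some $z$, let $f=Ez/\sqrt{z^TEz}$. Then $ff^T\preceq E$ and

$$f^TP^{-1}f\ge\frac{z^TEz}{z^TPz}\ge3 .$$

Append a rounding $\bar f$ of $f$, with $O(\ln K)$ bits per coordinate, such that $\|\bar f\bar f^T-ff^T\|_{op}\le\zeta$. The invariant is preserved. Since $P\succeq\eta I$, we have $\bar f^TP^{-1}\bar f\ge1$, so $\det P$ at least doubles. Repeat until the left inequality in (9) holds.

As long as $l\le K^2$, we have $P\preceq2A_i\preceq K^CI$. The doubling then forces $l\le Cp\ln K<K^2$. This proves (9), with $\tilde O(p^2)$ bits of storage.

Let $\tilde a_i=F_i^TP_i^{-1}a_i$, padded with zeros, and let $\ell_i=\|\tilde a_i\|^2$. Then $a_i=F_n\tilde a_i$, and

$$\ell_i\le4a_i^TA_i^{-1}a_i\le4\ln\frac{\det A_i}{\det A_{i-1}},\qquad\text{so that}\qquad\sum_i\ell_i\le Cp\ln K .$$

Put $\tilde w=F_n^Tw$ and $\tilde Q=F_n^TQF_n$. By (7) and (9), and since $Q$ has rank $p$,

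$$\|\tilde w\|^2\le4R,\qquad\|\tilde Q\|_{op}\le2,\qquad\|\tilde Q\|_{S_2}^2\le4p .$$

Moreover $r_i=\tilde a_i^T\tilde w$ and $h_i=\tilde a_i^T\tilde Q\tilde a_i$. In particular, $r_i^2\le4R\ell_i$ and $h_i\le2\ell_i$.

**Common ingredients.** Fix $\tau\le1/8$. Rows with $\ell_i>\tau$ are stored, and their contribution is computed exactly. Each other row, called light, is sampled with probability $\ell_i/\tau$. A sampled row is stored with the current length of the dictionary, which determines $\tilde a_i$. We abort if the sample size exceeds twenty times the bound $Cp\ln K/\tau$ on its mean, which has probability at most $1/20$. All these rows use $\tilde O(p^2/\tau)$ bits.

We also use the sketch of [2]. For a vector $y$ and independent uniform sign vectors $\xi_1,\dots,\xi_b$, the $b$ numbers $\langle y,\xi_l\rangle$ determine $\hat y=b^{-1}\sum_l\langle y,\xi_l\rangle\xi_l$, which satisfies

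$$\mathbb E\hat y=y,\qquad\operatorname{Cov}(\hat y)\preceq\frac{2\|y\|^2}{b}I. \tag{10}$$

These numbers are stored with $C(\ln K)^2$ binary digits. The estimators below are polynomials of degree $O(\ln K)$ in them, with coefficients of total size at most $K^{C\ln K}$. The rounding error is thus negligible compared with $\varepsilon R$.

**The bound of index $k$.** Store the moments of even order up to $2k$ of the light rows. Define $T$ and $T_0$ as in Lemma 3, using the present $\tilde a_i$. The tensor $E=T-T_0$ is a sum of one term per observation, so we can maintain a sketch $\hat E$ of it with $b=\lceil p^2/\tau\rceil$.

Let $\Theta=\tilde w^{\otimes2}\otimes\tilde Q^{\otimes k}$, so that $\|\Theta\|^2\le CR^2p^k$. By (8) and (10), the estimator $\langle T_0+\hat E,\Theta\rangle$ of $\langle T,\Theta\rangle$ has mean squared error at most

$$\frac Cb\,\tau^{2k+1}(p\ln K)\,R^2p^k\le C\tau^{2k+2}p^{k-1}R^2\ln K .$$

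The lower-order terms of the expansion are exact, and the higher-order terms total at most $C\tau^{k+1}R$. The relative error is therefore $\tilde O((\tau\sqrt p)^{k+1}/p)$ with probability at least $0.9$. Choosing $\tau$ accordingly gives memory $\tilde O(p^{2k}+p^{5/2}(p\varepsilon)^{-1/(k+1)})$.

**The bound $p^2+p^{5/3}\varepsilon^{-2/3}$.** Since $R$ is known, it remains to estimate $\sum_{\rm light}r_i^2((1-h_i)^{-2}-1)$.

For the rows with $\ell_i\le\tau/\sqrt p$, use the sample with weights $\tau/\ell_i$. The variance is at most

$$C\tau\sum_{\ell_i\le\tau/\sqrt p}r_i^4\ell_i\le C\tau R\sum_{\ell_i\le\tau/\sqrt p}r_i^2\ell_i^2\le C\tau^3R^2/p .$$

For each row with $\tau/\sqrt p<\ell_i\le\tau$, store its index and $2J+2$ independent sketches of $\tilde a_i$, each of size $\lceil2p\ell_i/\tau\rceil$, where $J=\lceil C\ln K\rceil$. This uses $\tilde O(p^2/\tau)$ bits in total. By (10), each sketch has covariance at most $\nu I$, where $\nu=\tau/p$.

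One sketch gives an unbiased estimate $\hat r$ of $r_i$. Two sketches, inserted on either side of $\tilde Q$, give an unbiased estimate $\hat h$ of $h_i$. They satisfy

$$\mathbb E\hat r^2\le r_i^2+4\nu R,\qquad\mathbb E\hat h^2\le h_i^2+8\nu\ell_i+4p\nu^2\le h_i^2+12\tau^2/p\le16\ell_i^2 .$$

For $1\le j\le J$, estimate $r_i^2h_i^j$ by the product of two copies of $\hat r$ and $j$ copies of $\hat h$, all independent. This estimate is unbiased, with variance at most

$$(r_i^2+4\nu R)^2\Big(h_i^2+\frac{12\tau^2}{p}\Big)^j-r_i^4h_i^{2j}\le Cj(4\tau)^{2j-2}\,\frac{\tau^3}{p}\Big(Rr_i^2+\frac{R^2\ell_i}{p}\Big),$$

where we used $r_i^2\le4R\tau$.

Sum these variances over the rows, which are sketched independently. Then sum the standard deviations over $j$, with weights $j+1$. Since $4\tau\le1/2$, the total standard deviation is at most $C\tau^{3/2}p^{-1/2}R\sqrt{\ln K}$. The terms with $j>J$ are negligible because $h_i\le1/4$.

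Taking $\tau=\min\{1/8,\ c\,(p\varepsilon^2/\ln K)^{1/3}\}$ and applying Chebyshev's inequality gives the required accuracy with memory $\tilde O(p^2+p^{5/3}\varepsilon^{-2/3})$. ∎
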